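\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\h{\hfill\square}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf A SHORT PROOF OF THE UNIQUENESS THEOREM FOR\\ THE GENERALIZED SYLVESTER PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Nam and Hoang gave a necessary and sufficient condition, under strict convexity assumptions, for the uniqueness of a smallest ball that encloses finitely many sets in a normed space and intersects finitely many others. We prove their theorem in full generality by a short geometric argument. If two distinct optimal balls have positive radius, then the open ball of the same radius halfway between them still encloses and intersects the required sets, so its radius can be reduced. No convexity or continuity property of the objective function is needed.

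\medskip
\noindent{\bf Key words.} Generalized Sylvester problem, smallest enclosing ball, smallest intersecting ball, strict convexity}

\section{Introduction and Problem Formulation}

Sylvester \cite{syl} asked in 1857 for the least circle containing a given finite set in the plane. There is only one such circle, because the common part of two distinct disks of equal radius fits in a smaller disk. The same observation underlies the uniqueness theory of Chebyshev centers in normed spaces; see \cite{az,gar} and \cite[Section 4]{jmr}. In this paper we show that it also settles the uniqueness question for the \emph{generalized Sylvester problem} of Nam and Hoang \cite{nh}, in which a ball must enclose some target sets and intersect others.

We keep the notation and the \emph{standing assumptions} of \cite{nh}:\\[1ex]
{\em The set $F$ is a closed, bounded, convex neighborhood of $0$ in a normed space $X$. The index sets $I$ and $J$ are finite and not both empty. The constraint set $S$ and the target sets $\Omega_i$ $(i\in I)$ and $\Theta_j$ $(j\in J)$ are nonempty closed subsets of $X$, and each $\Omega_i$ is bounded.}

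\medskip
Write $\rho_F(a):=\inf\{t\ge0: a\in tF\}$ for the \emph{Minkowski function} of $F$. It is positively homogeneous, and it vanishes only at $0$ because $F$ is bounded. As $F$ is closed and convex, the \emph{extended ball} with center $x$ and radius $r\geq 0$ is
\[
D_F(x;r):=x+rF=\{q\in X:\rho_F(q-x)\le r\}.
\]
The radii needed to enclose and to intersect a set $Q$ from the center $x$ are measured by the \emph{maximal} and \emph{minimal time functions}
\[
C_F(x;Q):=\sup_{q\in Q}\rho_F(q-x),\qquad T_F(x;Q):=\inf_{q\in Q}\rho_F(q-x).
\]
The points of $Q$ that attain this supremum and this infimum are called \emph{farthest} and \emph{nearest points}. They form the sets $\mathcal P_F(x;Q)$ and $\Pi_F(x;Q)$, respectively. The problem under study is
\begin{equation}\label{op}
\mbox{minimize }\ \mathcal G(x):=\max\{C_F(x;\Omega_i),\,T_F(x;\Theta_j): i\in I,\ j\in J\}\ \mbox{ over } x\in S.
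\end{equation}

The main theorem of \cite{nh}, Theorem 3.5, determines when (\ref{op}) has at most one optimal solution. Its proof shows that $\mathcal G^2$ is strictly convex by means of four auxiliary results: a criterion for the square of a convex function to be strictly convex, two propositions that prevent $C_F$ and $T_F$ from being constant on a segment, and an inductive lemma on maxima that are constant on a segment. Strict convexity of a squared objective is also the route taken by Mordukhovich, Nam and Villalobos \cite[Theorems 2.6 and 3.4]{mnv} for special cases in Euclidean and Hilbert spaces, by Nam, Hoang and An \cite[Theorem 3.1]{nha} for Euclidean balls, and by An, Giles, Nam and Rector \cite[Theorem 3.2]{agnr} for $I=\emptyset$ in $\mathbb R^n$. A finite-dimensional model with several Minkowski functions is studied in \cite{klm}.

Our proof, given in Section 2, works with the two optimal balls instead. Besides the classical observation above, it borrows two steps from \cite{mnv} and \cite[Propositions 3.2 and 3.3]{nh}: choosing a farthest point from the midpoint, and averaging two distinct nearest points to reach the interior of a target. The simplification comes from applying these steps to every target with the same radius, the optimal one. We then never have to find a target whose time function takes equal values at two points. Thus the squaring, the analysis of equality cases, the passage to subsegments and the induction all disappear.

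\section{The Generalized Sylvester Problem: the Uniqueness of Optimal Solutions}

A set is \emph{strictly convex} if the open segment between any two of its distinct points lies in its interior. In particular, singletons are strictly convex. For $r>0$, consider the \emph{open ball}
\[
U_F(z;r):=\{q\in X:\rho_F(q-z)<r\}.
\]
We use two elementary inclusions:
\begin{equation}\label{ball}
z+\operatorname{int}(rF)\subset U_F(z;r)\quad\mbox{and}\quad D_F(z;r)\subset\operatorname{cl}U_F(z;r).
\end{equation}
The first holds because an interior point of $rF$ stays in $rF$ when multiplied by some number greater than $1$. The second holds because each $q\in D_F(z;r)$ is the limit of the points $z+t(q-z)\in U_F(z;r)$ as $t\uparrow1$.

\begin{Theorem}[Nam and Hoang]\label{main}
Assume that $S$ is convex and that $F$ and all the sets $\Theta_j$ are strictly convex. Assume also that $\mathcal P_F(x;\Omega_i)\ne\emptyset$ and $\Pi_F(x;\Theta_j)\ne\emptyset$ whenever $x\in S$, $i\in I$ and $j\in J$. In order that {\rm(\ref{op})} have at most one optimal solution, it is necessary and sufficient that either\\[1ex]
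{\rm(1)} $I=\emptyset$ and $\bigcap_{j\in J}(\Theta_j\cap S)$ has at most one point, or\\
{\rm(2)} $I\neq\emptyset$.
\end{Theorem}

\noindent{\bf Proof:} Let $Z:=\{x\in S:\mathcal G(x)=0\}$. A point $x\in S$ lies in $Z$ exactly when $\Omega_i=\{x\}$ for all $i$ and $x\in\Theta_j$ for all $j$. Hence ``(1) or (2)'' says that $Z$ has at most one point. Every point of $Z$ is optimal, which proves necessity. For sufficiency, it is enough to show that two distinct optimal solutions $x$ and $y$ cannot have a positive value $r=\mathcal G(x)=\mathcal G(y)$.

Suppose they do, and let $z:=(x+y)/2\in S$ and $U:=U_F(z;r)$. If $q$ lies in both $D_F(x;r)$ and $D_F(y;r)$, then $q-x$ and $q-y$ are distinct points of the strictly convex set $rF$, so their midpoint $q-z$ is interior to $rF$. By (\ref{ball}),
\begin{equation}\label{lens}
D_F(x;r)\cap D_F(y;r)\subset U.
\end{equation}

\emph{The ball $U$ contains each $\Omega_i$.} This follows from (\ref{lens}), since $\Omega_i$ lies in both closed balls. In particular, $U$ contains a farthest point of $\Omega_i$ from $z$, so $C_F(z;\Omega_i)<r$.

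\emph{The ball $U$ meets each $\Theta_j$.} Taking nearest points, we find $u\in\Theta_j\cap D_F(x;r)$ and $v\in\Theta_j\cap D_F(y;r)$. If $u=v$, this point lies in $U$ by (\ref{lens}). If $u\neq v$, then $(u+v)/2$ lies in $\operatorname{int}\Theta_j$ by strict convexity, and in $D_F(z;r)\subset\operatorname{cl}U$ by the convexity of $F$, so the open set $\operatorname{int}\Theta_j$ meets $U$. In either case $T_F(z;\Theta_j)<r$.

There are finitely many targets, so $\mathcal G(z)<r$. This contradicts the optimality of $x$. $\h$

\medskip
The next example, which is independent of the proof, shows that neither the farthest point assumption nor the nearest point assumption can be omitted. For farthest points this phenomenon is well known from the theory of Chebyshev centers \cite{az,gar}.

\begin{Example}{\rm
Equip $X=C[0,1]$ with the norm $\|f\|:=\|f\|_\infty+\|f\|_2$, and let $F$ be its closed unit ball. Equality in the triangle inequality for this norm forces equality for the $L^2$ norm, so $F$ is strictly convex. Let $S$ consist of the constant functions $c\in[3/4,1]$. In each of the following problems, every point of $S$ is optimal.

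(i) The only target is $\Omega_1:=\{2t^n:n\ge1\}$, so (2) holds. This set is bounded, and it is closed because no subsequence of $(2t^n)$ converges uniformly. For $c\in S$,
\[
\|2t^n-c\|=2-c+\Big(c^2-\frac{4c}{n+1}+\frac4{2n+1}\Big)^{1/2}.
\]
Since $c>(n+1)/(2n+1)$, these numbers are less than $2$, and they tend to $2$. Thus $\mathcal G=2$ on $S$.

(ii) The only target is $\Theta_1:=\{f:\|f\|_2^2-f(1)\le-2\}$. It misses $S$, so (1) holds. As a sublevel set of a continuous, strictly convex function, it is closed and strictly convex. For $c\in S$, $f\in\Theta_1$ and $s:=\|f\|_2$,
\[
\|f-c\|\ge(f(1)-c)+(c-s)\ge2+s^2-s\ge7/4.
\]
For any $\lambda>7/4$, the functions $f_n:=1/2+\lambda t^n$ lie in $\Theta_1$ for large $n$, and $\|f_n-c\|\to(1/2+\lambda-c)+(c-1/2)=\lambda$. Thus $\mathcal G=7/4$ on $S$.}
\end{Example}

\section{Concluding Remarks}

In the proof of Theorem \ref{main}, the strict convexity of $F$ is used once, to obtain (\ref{lens}), and that of $\Theta_j$ is used once, to place $(u+v)/2$ in its interior. Nearest points serve only to ensure that the two optimal balls meet each $\Theta_j$. In the geometric form of the problem, which asks for a smallest ball centered in $S$ that encloses every $\Omega_i$ and intersects every $\Theta_j$, this holds by definition. The same proof therefore gives the same uniqueness criterion for that form without any assumption on $\Pi_F(x;\Theta_j)$.

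\end{document}
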